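\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newcommand{\ii}{\mathbf i}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fq}{\mathfrak q}
\newcommand{\sd}{\mathsf d}

\begin{document}
\begin{frontmatter}

\title{Weighted relative energy and nonlinear stabilization of subsonic
profiles of an irreversible port-Hamiltonian tubular reactor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves nonlinear exponential stability under monotone jacket
feedback for a compressible, non-isothermal tubular reactor containing an
ideal binary mixture. The existing nonlinear result for this irreversible
port-Hamiltonian model is an a-priori inequality. It presupposes a coercivity
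condition and a regular solution that stays near the target. Both hypotheses
are removed. An explicit spatial weight makes the dissipation coercive, above
a finite gain, at every $C^2$ stationary profile with positive subsonic flow.
For small compatible initial errors and small disturbances, the full
hyperbolic--parabolic closed loop then has a unique global strong solution and
is exponentially input-to-state stable. Any saturation level is allowed, and
the neighborhood does not shrink as the gain grows. A sufficient gain yields
every decay rate below the smaller of an acoustic rate and a composition rate.
No jacket input improves the former, and the latter is the high-gain limit of
the decay rate of a closed-loop mode. Finally, temperature and composition
errors of any prescribed size are covered when the mechanical error is small,
disturbances are absent, the feedback is spatially uniform, odd and concave
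for positive errors, and the heat exchange is strong enough for that size.
\end{abstract}

\end{frontmatter}

%===========================================================
\section{Introduction}
%===========================================================

A jacket acts on a tubular reactor through the energy balance alone, yet it
must hold both a temperature profile and a composition profile. Thermodynamic
availability is a natural Lyapunov candidate for this task \citep{alonso}.
Rigorous nonlinear results mostly concern semilinear models with constant
density and prescribed velocity. For such models, \citet{hastir} pass from
linearized to nonlinear stability, \citet{orlov} combine a minimum-phase
property with discontinuous feedback, and \citet{beniich} obtain practical
tracking under input constraints. Sharp decay rates for a scalar isothermal
model are given by \citet{yevgenieva}.

The closest work is \citet{zhouA}. It treats the irreversible
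port-Hamiltonian reactor of \citet{zhouB}, in which density and momentum are
dynamic, and introduces the bounded monotone feedback used below. Its main
nonlinear result (Theorem~10 there) is an inequality
$\dot W\le-c\|\vartheta\|_{H^1}^2+C\mathcal A_m$, where $W$ is a relative
energy, $\vartheta$ the thermochemical error and $\mathcal A_m$ the mechanical
relative energy. That theorem assumes coercivity of a bulk--boundary
functional (Assumption~1 there), and it assumes that a classical solution
exists and stays close to the target. Under the same coercivity assumption,
decay is deduced for zero mechanical error and for the linearized system. A
full nonlinear stability theorem, robustness and output feedback are left
open.

Two obstacles stand in the way. The coercivity assumption can fail for every
gain, as Section~\ref{sec:sharp} shows. In addition, temperature and
composition obey a quasilinear cross-diffusion system. No maximum principle is
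available for it, and the usual $H^2$ estimates deteriorate as the gain
increases.

Our first contribution is a nonlinear stability theorem for every $C^2$
stationary profile with positive subsonic flow. With an explicit weight in the
relative energy, coercivity holds above a finite gain
(Proposition~\ref{prop:coercive}). For small compatible data and small
disturbances, Theorem~\ref{thm:local} then gives global existence, uniqueness
and exponential input-to-state stability of the complete system. Its constants
depend on the feedback only through a lower sector bound. The theorem also
covers every continuous slope admitted by the assumption of \citet{zhouA}, and
it extends to finitely many sensors and jacket zones.

Our second contribution removes the smallness of the thermochemical error.
Theorem~\ref{thm:semiglobal} shows that any $H^1$-bounded set of initial
temperatures and compositions, bounded away from zero temperature and from the
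pure species, is attracted exponentially once the heat exchange is strong
enough. Here the mechanical error is still small, there are no disturbances,
and the feedback is spatially uniform, odd and concave for positive errors.
Both theorems rest on a gradient estimate that uses only the sign of the
feedback.

Several ideas are borrowed. High-gain stabilization through stable zero
dynamics is classical \citep{byrnes,orlov}. Our weight extends the
Sturm--Liouville weight $e^{-vz/D}$ of dispersion models
\citep{delattre,yevgenieva}. The mechanical estimate is a case of known
results on dissipative boundary conditions \citep{greenberg,bastin}; we prove
it only to identify the rate. The large-data proof uses relative-energy
comparison \citep{dafermos} and $L^1$ contraction \citep{kruzhkov}. The
passage to finitely many zones follows \citet{fridman} and \citet{azouani}.

Section~\ref{sec:model} sets up the closed loop.
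Section~\ref{sec:weight} constructs the weighted storage, and
Section~\ref{sec:estimates} derives the mechanical and gradient estimates.
The stability theorems are proved in Section~\ref{sec:stability}.
Section~\ref{sec:sharp} examines the decay rates and the role of the weight.

%===========================================================
\section{Reactor Model and Closed-Loop Problem}
\label{sec:model}
%===========================================================

\subsection{Balance laws and constitutive closure}

On $z\in[0,L]$, let $\rho$ be the density, $m=\rho v$ the momentum,
$\alpha\in(0,1)$ the reactant mass fraction, $s$ the specific entropy, $T>0$
the temperature and $A$ the affinity. With $D_t=\partial_t+v\partial_z$, the
model of \citet{zhouA,zhouB} reads
\begin{gather}
 \rho_t+m_z=0,\qquad m_t+\bigl(m^2/\rho+p(\rho)\bigr)_z=0,\label{eq:mech}\\
 \rho D_t\alpha+J_z=-r,\qquad
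 \rho TD_ts=kT_{zz}+Ar-JA_z+q_j.\label{eq:tc}
\end{gather}
The pressure $p=\rho\Pi'-\Pi$ is smooth with $p'>0$, and the thermochemical
energy satisfies $du_{tc}=T\,ds+A\,d\alpha$. For the ideal mixture,
\[
 A=A^0(T)+R_sT\ln\frac{\alpha}{1-\alpha},\qquad
 ds=\frac{c_p(\alpha)}{T}\,dT-A_T\,d\alpha,\qquad
 \chi:=\frac1{A_\alpha}=\frac{\alpha(1-\alpha)}{R_sT},
\]
with $A^0$ smooth and $c_p$ affine and positive on $[0,1]$. The transport,
reaction and jacket laws are
\begin{gather*}
 J=-MA_z,\qquad M=D\rho\chi,\qquad q_j=\kappa_j(T_j-T)+h,\\
 r=k_f\rho\alpha\bigl(1-e^{-A/(R_sT)}\bigr)
  =\rho\bigl[k_f\alpha-k_b(1-\alpha)\bigr].
\end{gather*}
Here $k,D,R_s,\kappa_j$ are positive constants, $k_f(T)>0$ is smooth, and
$k_b=k_fe^{-A^0/(R_sT)}$. The control is the jacket temperature $T_j$. We
have added a heat disturbance $h\in L^\infty(0,\infty;L^2)$.

\subsection{Boundary data, target profile, and feedback}

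The boundary conditions are
\begin{equation}
\begin{aligned}
 z=0:&\quad m\alpha+J=F_A,\quad m=F_A+F_B,\quad
 m\bigl(\Pi'(\rho)+u_{tc}+v^2/2\bigr)+AJ-kT_z=F_H,\\
 z=L:&\quad J=0,\quad T_z=0,\quad p(\rho)=p_{\rm out}.
\end{aligned}
\label{eq:bc}
\end{equation}
The data $(F_A,F_B,F_H,p_{\rm out})$ equal constant nominal values, with
nonnegative feeds $F_A,F_B$, plus a $C^1$ disturbance $\sd(t)$. We write
$|\sd|_1=|\sd|+|\dot\sd|$.

The \emph{target}, marked by the subscript $d$, is any stationary solution for
$\sd=0$, $h=0$ and $T_j=T_{j,d}(z)$ such that $T_d,\alpha_d\in C^2[0,L]$,
$T_d>0$, $0<\alpha_d<1$, and the constant mechanical state satisfies
$0<v_d<c_s:=p'(\rho_d)^{1/2}$. It need not be stable in open loop.

Put $\theta=T-T_d$. A \emph{monotone feedback} is a law
$T_j=T_{j,d}-\varphi(z,\theta)$, where $\varphi$ is continuous,
$\varphi(z,0)=0$, and $\varphi(z,\cdot)$ is nondecreasing and locally
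Lipschitz, uniformly in $z$. It gives
\[
 q_j=q_{j,d}-g(z,\theta)+h,\qquad
 g(z,\xi):=\kappa_j\bigl(\xi+\varphi(z,\xi)\bigr).
\]
The bounded law of \citet{zhouA} is
\begin{equation}
 \varphi(z,\xi)=\Delta T_j\tanh\bigl(\gamma(z)\xi/\Delta T_j\bigr),
 \qquad\gamma\ge0,\quad\Delta T_j>0,
 \label{eq:tanh}
\end{equation}
and it keeps $T_j$ positive if $\Delta T_j<\min T_{j,d}$. By \eqref{eq:tc},
the target determines $q_{j,d}$. Hence $\kappa_j$ and $\varphi$ enter the
closed loop only through $g$.

We measure the mechanical error and the boundary disturbance by
\[
 \delta(t):=\|(\rho-\rho_d,m-m_d)(t)\|_{C^1[0,L]}+|\sd(t)|_1 .
\]
Fix $\delta_0\in(0,1]$ such that $\delta\le\delta_0$ implies
$\rho\ge\rho_d/2$ and positive subsonic flow. Then \eqref{eq:mech} gives
$|\rho_t|+|m_t|\le C\delta$.

Throughout, $\|\cdot\|$ is the $L^2(0,L)$ norm, and unmarked integrals are
over $(0,L)$. Positive constants $c,C$ may depend on the constitutive data,
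the target and the parameters named in a statement. \emph{Except in
Lemma~\ref{lem:existence}, they never depend on $g$.} We often use
\begin{equation}
 \|f\|_\infty^2\le C\|f\|\,\|f\|_{H^1}.
 \label{eq:agmon}
\end{equation}

\subsection{Effort variables and strong solutions}

The map $U=(T,\alpha)\mapsto w=(T,A)$ is a diffeomorphism onto
$\mathcal O=(0,\infty)\times\mathbb R$. Let $S=\partial w/\partial U$ and
$P=\partial(s,\alpha)/\partial w$. The formula for $ds$ gives
\begin{equation}
 S^\top PS=\Lambda:=\operatorname{diag}(c_p/T,A_\alpha),
 \label{eq:Lambda}
\end{equation}
so $P$ is symmetric positive definite. With $\ii=(1,0)^\top$ and
$K=\operatorname{diag}(k/T,M)$, the thermochemical problem becomes
\begin{equation}
 \boxed{\rho Pw_t-Kw_{zz}+\frac{g(z,\theta)-h}{T}\,\ii=F,\qquad
 w_z(0,t)=b(t,w(0,t)),\qquad w_z(L,t)=0,}
 \label{eq:w}
\end{equation}
where
\[
 F=-mPw_z+\bigl((Ar+MA_z^2+q_{j,d})/T,\ M_zA_z-r\bigr)^\top.
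\]
The function $F$ is continuous in $z$, smooth in $(w,\rho,m,\rho_z)$, and a
polynomial of degree two in $w_z$. The function $b$ results from solving the
inlet conditions for $(T_z,A_z)$. It is smooth in $(w,\rho(0,t),\sd(t))$, and
$b_d(w)$ denotes its value for $\rho=\rho_d$ and $\sd=0$.

A \emph{strong solution} consists of a $C^1$ pair $(\rho,m)$ and an
$\mathcal O$-valued function $w$ that belongs to
\[
 \mathbb E(I)=H^1(I;L^2)\cap L^2(I;H^2)\cap C(I;H^1)
\]
on compact time intervals $I$. Initial data are \emph{compatible} if
$w_0\in H^1$ has values in $\mathcal O$, and $(\rho_0,m_0)\in C^1$ satisfies
at $t=0$ the two mechanical boundary conditions and their first time
derivatives, computed from \eqref{eq:mech}.

\begin{lemma}[Local existence and continuation]
\label{lem:existence}
Let $(\rho,m)$ be a global $C^1$ mechanical solution with
$\delta\le\delta_0$. For every monotone feedback and every
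$\mathcal O$-valued $w_0\in H^1$, problem \eqref{eq:w} has a unique maximal
strong solution. It continues as long as $\|w\|_{H^1}$ stays bounded and $w$
stays in a compact subset of $\mathcal O$.
\end{lemma}

\begin{proof}
We use the standard maximal-regularity argument. Cut off $b$ outside a compact
neighborhood of the range of $w_0$. Choose a smooth $\psi(z)$ vanishing near
$L$, with $\psi(0)=0$, $\psi'(0)=1$ and $\|\psi\|_\infty$ small. Then
$w=u+\psi b(t,u)$ is an invertible change of unknown, with Jacobian $Y$, and
\eqref{eq:w} becomes
\[
 u_t=\mathsf A(z,t,u)u_{zz}+\mathsf F(z,t,u,u_z),\qquad u_z(0)=u_z(L)=0.
\]
Here $\mathsf A=Y^{-1}(\rho P)^{-1}KY$, and $\mathsf F$ is locally Lipschitz
in $u$ and of degree two in $u_z$. Let $\mathsf A_0$ and $\mathsf P_0$ be the
initial values of $\mathsf A$ and $\rho Y^\top PY$. They belong to $H^1$, and
both $\mathsf P_0$ and $\mathsf P_0\mathsf A_0$ are symmetric positive
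definite.

Test $u_t-\mathsf A_0u_{zz}=f$ with $-(\mathsf P_0u_z)_z$. By
\eqref{eq:agmon},
$\|\mathsf P_0'u_z\|\le\epsilon\|u_{zz}\|+C_\epsilon\|u_z\|$, so that
\[
 \|u\|_{\mathbb E([0,\tau])}\le
 C\bigl(\|u(0)\|_{H^1}+\|f\|_{L^2(0,\tau;L^2)}\bigr),\qquad\tau\le1 .
\]
The same bound holds along the segment from the identity matrix to
$\mathsf A_0$. The linear problem is therefore solvable by the method of
continuity.

Inequality \eqref{eq:agmon} also gives
$\|u-u(0)\|_{L^\infty}\le C\tau^{1/4}\|u\|_{\mathbb E}$ and
$\|u_z\|_{L^4}\le C\tau^{1/8}\|u\|_{\mathbb E}$ on $(0,L)\times(0,\tau)$.
Consider a ball of $\mathbb E([0,\tau])$ with prescribed initial value. On it,
the map $u\mapsto(\mathsf A-\mathsf A_0)u_{zz}+\mathsf F$ into
$L^2(0,\tau;L^2)$ has size and Lipschitz constant tending to zero with $\tau$.
The contraction principle gives existence and uniqueness. For fixed $g$ and
$h$, the time $\tau$ depends only on a bound for $\|w_0\|_{H^1}$ and on a
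compact set containing the range of $w_0$. This proves the continuation
criterion.
\end{proof}

%===========================================================
\section{Weighted Availability and Thermochemical Coercivity}
\label{sec:weight}
%===========================================================

\subsection{Weighted storage and dissipation}

Write $e=w-w_d=(\theta,a)$. With the mechanical state frozen, the
linearization of $-Kw_{zz}-F$ at the target has the form
\[
 \mathcal Le=-(K_de_z)_z+B_1e_z+B_0e,\qquad B_1\in C^1,\quad B_0\in C^0 .
\]
The linearized inlet condition is $K_de_z=B_\partial e$, where
$B_\partial=K_d(0)\nabla b_d(w_d(0))$. For a positive weight
$\pi\in C^1[0,L]$ with $\pi(0)=1$, define
\begin{align*}
 \langle e,\tilde e\rangle_\pi&=\int\pi\rho_dP_de\cdot\tilde e,\\
 \fa_\pi(e,\tilde e)&=\int\bigl[K_de_z\cdot(\pi\tilde e)_z
 +\pi(B_1e_z+B_0e)\cdot\tilde e\bigr]+B_\partial e(0)\cdot\tilde e(0).
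\end{align*}
For $e\in H^2$, integration by parts gives
\begin{equation}
 \int\pi\mathcal Le\cdot\tilde e=\fa_\pi(e,\tilde e)
 +\bigl[(K_de_z-B_\partial e)\cdot\tilde e\bigr](0)
 -\bigl[\pi K_de_z\cdot\tilde e\bigr](L).
 \label{eq:green}
\end{equation}

\begin{define}[Weighted coercivity]
Let $\omega>0$. A positive continuous function $\Gamma$ on $[0,L]$ is
\emph{$\omega$-coercive} if, for some weight $\pi$ and some $\nu>0$,
\begin{equation}
 \fa_\pi(e,e)+\int\frac{\pi\Gamma}{T_d}\theta^2
 \ge\omega\langle e,e\rangle_\pi+\nu\|e\|_{H^1}^2
 \qquad\text{for all }e\in H^1 .
 \label{eq:coercive}
\end{equation}
\end{define}

By \eqref{eq:Lambda}, $\frac12\langle e,e\rangle_1$ is the quadratic
availability of \citet{zhouA}. The dissipation functional of that paper is its
rate of decrease along the linearized loop. On perturbations that satisfy the
linearized boundary conditions, it therefore equals
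\begin{equation}
 \mathfrak D_\gamma=\fa_1(e,e)+\int\frac{\kappa_j(1+\gamma)}{T_d}\theta^2 .
 \label{eq:Dgamma}
\end{equation}
These perturbations are dense in $H^1$. Thus Assumption~1 of \citet{zhouA}
says that \eqref{eq:Dgamma} is coercive on $H^1$.

\subsection{Coercivity at an arbitrary target}

We choose the weight that symmetrizes the composition dynamics at $T=T_d$:
\begin{equation}
 \boxed{\pi(z)=\exp\left(-\frac{v_dz}{D}
 +\int_0^z\frac{(1-2\alpha_d)A_d'}{R_sT_d}\,dz'\right).}
 \label{eq:weight}
\end{equation}
Put $k_\Sigma=k_f(T_d)+k_b(T_d)>0$.

\begin{proposition}[Exact composition dissipation]
\label{prop:q}
For the weight \eqref{eq:weight}, the form
$\fq(a,\tilde a):=\fa_\pi((0,a),(0,\tilde a))$ satisfies
\begin{equation}
 \fq(a,\tilde a)=\int\frac{M_d}{\pi}(\pi a)'(\pi\tilde a)'
 +\int\pi\rho_d\chi_dk_\Sigma\,a\tilde a+m_d(\pi\chi_da\tilde a)(L).
 \label{eq:q}
\end{equation}
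Its lowest eigenvalue, called the \emph{composition rate}, therefore obeys
\[
 \omega_c:=\min_{0\ne a\in H^1}\frac{\fq(a,a)}{\int\pi\rho_d\chi_da^2}
 \ge\min k_\Sigma>0 .
\]
\end{proposition}

\begin{proof}
With frozen mechanics, the second component of $-Kw_{zz}-F$ is
$(m_d\alpha-MA_z)_z+r$. At fixed temperature,
\[
 \partial_A\alpha=\chi,\qquad
 \partial_AM=\frac{(1-2\alpha)M}{R_sT},\qquad
 \partial_Ar=\rho(k_f+k_b)\chi .
\]
Hence the second component of $\mathcal L(0,a)$ is
$j'+\rho_d\chi_dk_\Sigma a$, where
\[
 j=m_d\chi_da-M_da'-M_d\frac{(1-2\alpha_d)A_d'}{R_sT_d}a
  =-\frac{M_d}{\pi}(\pi a)' .
\]
For $e=(0,a)$, the second component of $(K_de_z-B_\partial e)(0)$ is $-j(0)$.
Since $A_d'(L)=0$, we also have $j+M_da'=m_d\chi_da$ at $z=L$. Insert these
relations in \eqref{eq:green} and integrate $\pi\tilde aj'$ by parts. This
gives \eqref{eq:q} for $a\in H^2$, and then on $H^1$ by density. The form is
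symmetric and coercive on $H^1$, so the minimum is attained.
\end{proof}

\begin{proposition}[Finite gain threshold]
\label{prop:coercive}
For every target and every $\omega\in(0,\omega_c)$, the constant
$\Gamma_\omega$ in \eqref{eq:Gamma} below is $\omega$-coercive with the
weight \eqref{eq:weight}.
\end{proposition}

\begin{proof}
Choose $\nu_0>0$ such that $\pi k/T_d\ge\nu_0$ and
$(1-\omega/\omega_c)\fq(a,a)\ge\nu_0\|a\|_{H^1}^2$. Write
\[
 \fa_\pi(e,e)-\omega\langle e,e\rangle_\pi
 =\fq(a,a)-\omega\int\pi\rho_d\chi_da^2
 +\int\frac{\pi k}{T_d}\theta_z^2+\mathfrak r[e].
\]
The first three terms on the right sum to at least
$\nu_0\|e\|_{H^1}^2-\nu_0\|\theta\|^2$.

Because $K_d$ is diagonal, $\mathfrak r$ contains no product of two
derivatives. Each of its terms has an undifferentiated factor $\theta$, except
$\int\pi(B_1)_{21}\theta_za$, which acquires one after integration by parts.
Thus $|\mathfrak r[e]|\le C\|\theta\|_\infty\|e\|_{H^1}$. By \eqref{eq:agmon}
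and Young's inequality, there is a constant $C_1$ with
\[
 |\mathfrak r[e]|\le C_1\|\theta\|^{1/2}\|e\|_{H^1}^{3/2}
 \le\frac{\nu_0}{2}\|e\|_{H^1}^2+\frac{C_1^4}{\nu_0^3}\|\theta\|^2 .
\]
Therefore \eqref{eq:coercive} holds with $\nu=\nu_0/2$ and
\begin{equation}
 \Gamma_\omega=\Bigl(\nu_0+\frac{C_1^4}{\nu_0^3}\Bigr)
 \max_{[0,L]}\frac{T_d}{\pi}.
 \label{eq:Gamma}
\end{equation}
\end{proof}

%===========================================================
\section{Estimates Along the Nonlinear Reactor Dynamics}
\label{sec:estimates}
%===========================================================

\subsection{Mechanical estimate}

Define the reflection coefficient, the round-trip time and the
\emph{acoustic rate} by
\[
 \kappa_b=\frac{c_s-v_d}{c_s+v_d},\qquad
 \tau_d=\frac{L}{c_s+v_d}+\frac{L}{c_s-v_d},\qquad
 \omega_m=\frac{\ln(1/\kappa_b)}{\tau_d}.
\]

\begin{proposition}[Nonlinear mechanical decay]
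\label{prop:mech}
Let $0<\omega<\omega_m$. There is $\varepsilon_m>0$ such that compatible data
with $\delta(0)+\sup|\sd|_1\le\varepsilon_m$ generate a unique global $C^1$
mechanical solution. It satisfies $\delta\le\delta_0$ and
\begin{equation}
 e^{\omega t}\delta(t)\le C\Bigl(\delta(0)
 +\sup_{\tau\le t}e^{\omega\tau}|\sd(\tau)|_1\Bigr).
 \label{eq:mechdecay}
\end{equation}
\end{proposition}

\begin{proof}
The Riemann invariants
$I_\pm=v-v_d\pm\int_{\rho_d}^\rho\sqrt{p'(\xi)}\,d\xi/\xi$ are transported at
the speeds $\lambda_\pm=v\pm\sqrt{p'(\rho)}$. By the implicit function
theorem, the boundary conditions read $I_+=\Phi_0(I_-,\sd)$ at the inlet and
$I_-=\Phi_L(I_+,\sd)$ at the outlet. The smooth maps $\Phi_0,\Phi_L$ vanish
at the origin, where their derivatives in the first argument are $-\kappa_b$
and $1$. For nonzero speeds, boundary conditions of this form and compatible
$C^1$ data, a unique local $C^1$ solution exists and continues while its $C^1$
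norm remains small \citep{liyu}.

Suppose $\delta\le\epsilon$ up to time $t$. Along its characteristic, $I_\pm$
is constant and
\[
 \frac{d}{dt}\partial_tI_\pm
 =\frac{\partial_t\lambda_\pm}{\lambda_\pm}\,\partial_tI_\pm .
\]
So $X_\pm=|I_\pm|+|\partial_tI_\pm|$ grows by a factor of at most
$1+C\epsilon$ per crossing. Follow the characteristics backward from $(0,t)$
through one reflection at $L$ to a point $(0,t')$. The boundary conditions and
their time derivatives give
\[
 X_+(0,t)\le(\kappa_b+C\epsilon)X_+(0,t')+C\sup_{[t',t]}|\sd|_1,
 \qquad|t-t'-\tau_d|\le C\epsilon .
\]
If the path meets the initial line first, then
$X_+(0,t)\le C(\delta(0)+\sup_{[0,t]}|\sd|_1)$.

Fix a small $\epsilon\le\delta_0$ with
$(\kappa_b+C\epsilon)e^{\omega(\tau_d+C\epsilon)}<1$. Taking the supremum of
$e^{\omega t}X_+(0,t)$ bounds this quantity by the right-hand side of
\eqref{eq:mechdecay}. Every other value of $X_\pm$ is reached from the inlet
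or the initial line in at most two crossings, so \eqref{eq:mechdecay} follows.
For small $\varepsilon_m$ it yields $\delta\le\epsilon/2$, and the solution is
global.
\end{proof}

\subsection{A gradient estimate independent of the feedback}

The following lemma controls $e_z$ without any bound on the size of $g$.

\begin{lemma}[Gradient bound from a sign condition]
\label{lem:sign}
Let $u\in H^2(0,L)$ satisfy $u'(L)=0$ and $u''=f_0+f_1$, where
$f_0,f_1\in L^2$ and $uf_0\ge0$. Then
\[
 \|u'\|_\infty^2\le u'(0)^2+2\int|f_1||u'| .
\]
\end{lemma}

\begin{proof}
Let $u'(z_0)\ne0$ at an interior point. Replacing $u$ by $-u$ if necessary,
assume $u'(z_0)>0$. Let $(z_1,z_2)\ni z_0$ be the largest interval on which
$u'>0$. Then $u'(z_2)=0$, and either $u'(z_1)=0$ or $z_1=0$.

If $u(z_0)\ge0$, then $f_0\ge0$ on $(z_0,z_2)$, and we integrate
$(u'^2)'\ge-2|f_1||u'|$ over that interval. If $u(z_0)<0$, then $f_0\le0$ on
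$(z_1,z_0)$, and we integrate $(u'^2)'\le2|f_1||u'|$ there. Both cases give
the stated bound for $u'(z_0)^2$.
\end{proof}

Let $\ell(z)=1-z/L$, and set
\[
 \beta=\ell\,[\,b(t,w)-b_d(w_d)\,],\qquad y=e_z-\beta,\qquad
 G(z,\theta)=\int_0^\theta\frac{g(z,\xi)}{T_d+\xi}\,d\xi .
\]
The corrected gradient $y$ vanishes at both ends of the reactor. Define
\[
 E=\int\Bigl(\tfrac12Ky\cdot y+\tfrac12|e|^2+G\Bigr),\qquad
 N=\|e\|_{H^1}^2+\delta^2 .
\]

\begin{proposition}[Gradient-energy inequality]
\label{prop:E}
Let $\mathcal K\subset\mathcal O$ be compact and convex and contain the range
of $w_d$. For every monotone feedback and every strong solution with values in
$\mathcal K$ and $\delta\le\delta_0$,
\begin{gather}
 N\le C(E+\delta^2),\qquad E\le C\Bigl(N+\int\theta g\Bigr),
 \label{eq:Eequiv}\\
 \boxed{\dot E+c\|e_t\|^2\le C\bigl(N+N^3+\|h\|^2\bigr).}
 \label{eq:E}
\end{gather}
\end{proposition}

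\begin{proof}
Monotonicity gives $0\le G\le C\theta g$. Together with
$|\beta|\le C(|e|+\delta)$, this proves \eqref{eq:Eequiv}.

Put $n=|e|+|e_z|+|e_z|^2+\delta$. Subtracting the stationary equation from
\eqref{eq:w} gives
\begin{equation}
 \rho Pe_t-Ke_{zz}+\frac gT\,\ii=f,\qquad|f|\le C(n+|h|).
 \label{eq:error}
\end{equation}
Since $y$ vanishes at both ends,
\begin{equation}
 \frac{d}{dt}\int\tfrac12Ky\cdot y
 =\int\Bigl[\tfrac12K_ty\cdot y-Ky\cdot\beta_t-(Ky)_z\cdot e_t\Bigr].
 \label{eq:chain}
\end{equation}
To justify \eqref{eq:chain} in $\mathbb E$, take time difference quotients and
integrate by parts in $z$ before passing to the limit. The limit exists
because $y,K_z\in L^4$ and $K_t,\beta_t,e_t,y_z\in L^2$ in space--time.

We have $|K_t|+|\beta_t|\le C(|e_t|+\delta)$, $|y|+|y|^2\le Cn$ and
$|(Ky)_z-Ke_{zz}|\le Cn$. Substitute $Ke_{zz}$ from \eqref{eq:error} into
\eqref{eq:chain}. The resulting term $-g\theta_t/T$ cancels $\partial_tG$, and
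so
\[
 \dot E+\int\rho Pe_t\cdot e_t\le C\int(|e_t|+\delta)(n+|h|).
\]
By Young's inequality,
\begin{equation}
 \dot E+c\|e_t\|^2\le C\bigl(N+N\|e_z\|_\infty^2+\|h\|^2\bigr).
 \label{eq:Epre}
\end{equation}

As $K$ is diagonal, Lemma~\ref{lem:sign} applies to each component of
\eqref{eq:error}, with $f_0=g/k$ for the first and $f_0=0$ for the second.
Since $|e_z(0)|^2\le CN$, it gives
\[
 \|e_z\|_\infty^2\le
 C\bigl(N+(\|e_t\|+\|h\|)N^{1/2}+N\|e_z\|_\infty\bigr).
\]
Hence $N\|e_z\|_\infty^2\le C(N^2+N^3+(\|e_t\|+\|h\|)N^{3/2})$. Inserting this
in \eqref{eq:Epre} and applying Young's inequality again proves \eqref{eq:E}.
\end{proof}

%===========================================================
\section{Monotone Jacket Feedback and Nonlinear Stability}
\label{sec:stability}
%===========================================================

Set
\[
 \omega_*=\min\{\omega_m,\omega_c\}>0,\qquad
 X(t)^2=N(t)+\int\theta\,g(z,\theta).
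\]

\subsection{Exponential input-to-state stability near the target}

\begin{theorem}[Nonlinear stability of the full closed loop]
\label{thm:local}
Fix a target and $\theta_*>0$. Let $0<\omega<\omega_*$ and
$\Gamma=\Gamma_\omega$, or more generally let $0<\omega<\omega_m$ and let
$\Gamma$ be $\omega$-coercive. There are $\varepsilon,C>0$ with the following
property. Suppose that a monotone feedback satisfies
\begin{equation}
 \xi\,g(z,\xi)\ge\Gamma(z)\xi^2\qquad\text{for }|\xi|\le\theta_*,
 \label{eq:sector}
\end{equation}
and that the data are compatible with
$X(0)+\sup_t(|\sd|_1+\|h\|)\le\varepsilon$. Then
\eqref{eq:mech}--\eqref{eq:bc} has a unique global strong solution, its flow
stays positive and subsonic, and for all $t\ge0$
\begin{equation}
 \boxed{\|e(t)\|_{H^1}+\delta(t)\le Ce^{-\omega t}X(0)
 +C\sup_{\tau\le t}e^{-\omega(t-\tau)}
 \bigl(|\sd(\tau)|_1+\|h(\tau)\|\bigr).}
 \label{eq:ISS}
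\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mech} provides the mechanical solution, and
Lemma~\ref{lem:existence} provides a maximal $w$. We work on the largest
initial interval on which $N\le N_0$. The number $N_0\le1$ is chosen so small
that $|\theta|\le\theta_*$ and $w$ lies in a fixed compact convex subset of
$\mathcal O$. It will be reduced below, independently of $g$.

Taylor expansion of \eqref{eq:w} gives
\[
 \rho_dP_de_t+\mathcal Le+\frac gT\,\ii
 =(\rho_dP_d-\rho P)e_t+(K-K_d)e_{zz}+\tilde f,
\]
with
\[
 |\tilde f|\le C(|e|^2+|e_z|^2+\delta+|h|),\qquad
 |(K_de_z-B_\partial e)(0)|\le C(|e(0)|^2+\delta).
\]
Test this equation with $\pi e$, where $\pi$ is the weight in
\eqref{eq:coercive}. The first term on the right contributes at most
$CN\|e_t\|$. The second contributes at most $CN^{3/2}$ after integration by
parts, because
\[
 |K-K_d|+|(K-K_d)_z|\le C(|e|+|e_z|+\delta),\qquad
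 \|K-K_d\|_\infty+|e_z(0)|\le CN^{1/2}.
\]
With $V_0=\frac12\langle e,e\rangle_\pi$, identity \eqref{eq:green} yields
\[
 \dot V_0+\fa_\pi(e,e)+\int\frac{\pi\theta g}{T}
 \le C\bigl(N\|e_t\|+N^{3/2}+(\delta+\|h\|)N^{1/2}\bigr).
\]

Choose $\epsilon_0\in(0,\frac12)$ with
$4\epsilon_0\max(\pi\Gamma/T_d)\le\nu$, and reduce $N_0$ so that
$T_d/T\ge1-\epsilon_0$. By \eqref{eq:sector},
\[
 \frac{\theta g}{T}\ge(1-2\epsilon_0)\frac{\Gamma\theta^2}{T_d}
 +\epsilon_0\frac{\theta g}{T_d}.
\]
Coercivity and Young's inequality now give, for some $c_1>0$,
\begin{equation}
 \dot V_0+2\omega V_0+c_1X^2
 \le C\bigl(N\|e_t\|+N^{3/2}+\delta^2+\|h\|^2\bigr).
 \label{eq:V0}
\end{equation}
Since $N\le1$, Proposition~\ref{prop:E} gives
$\dot E+2\omega E+c\|e_t\|^2\le C'(X^2+\|h\|^2)$.

Put $V=V_0+\epsilon_1E$ with $\epsilon_1=c_1/(2C')$. In \eqref{eq:V0}, bound
$CN\|e_t\|$ by $\epsilon_1c\|e_t\|^2+CN^2$. Then reduce $N_0$ so that
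$C(N^2+N^{3/2})\le c_1N/4$. Since $V\le CX^2$, we obtain for some $c_2>0$
\begin{equation}
 \dot V+(2\omega+c_2)V+c_2N\le C\bigl(\delta^2+\|h\|^2\bigr).
 \label{eq:V}
\end{equation}
Integration gives
\[
 e^{2\omega t}V(t)\le V(0)
 +C\sup_{\tau\le t}e^{2\omega\tau}
 \bigl(\delta(\tau)^2+\|h(\tau)\|^2\bigr).
\]
Together with \eqref{eq:mechdecay} and $N\le C(V+\delta^2)$, this proves
\eqref{eq:ISS} on the interval considered. For small $\varepsilon$ it implies
$N\le N_0/2$ there. By continuity and Lemma~\ref{lem:existence}, the interval
is $[0,\infty)$.
\end{proof}

\begin{corollary}[Bounded feedback and finitely many zones]
Fix a target, $\kappa_j>0$ and $\Delta T_j>0$, and use the law
\eqref{eq:tanh} with a continuous slope $\gamma$.
\begin{enumerate}
\item[(a)] Let $0<\omega<\omega_*$ and
$\gamma\ge\gamma_\omega:=2\Gamma_\omega/\kappa_j$. The conclusions of
Theorem~\ref{thm:local} hold for compatible data whenever
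$N(0)^{1/2}+\sup_t(|\sd|_1+\|h\|)$ is below a positive number independent of
$\gamma$.
\item[(b)] If $\gamma$ satisfies Assumption~1 of \citet{zhouA}, then
Theorem~\ref{thm:local} applies with some $\omega>0$.
\item[(c)] Let $\gamma$ in (a) be constant. Divide $[0,L]$ into intervals of
length at most $l$, choose a point $z_i$ in each, and apply
$T_j=T_{j,d}-\varphi(\theta(z_i,t))$ on the $i$th interval. If
$\kappa_j\gamma l$ is small enough, the conclusion of (a) remains valid.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\tanh x\ge x/2$ on $[0,1]$ and $\tanh$ is increasing,
\eqref{eq:sector} holds with $\theta_*=\Delta T_j/\gamma_\omega$. Moreover,
$\int\theta g\le\kappa_j(\|\theta\|^2+\Delta T_j\|\theta\|_{L^1})$ for every
$\gamma$.

(b) By \eqref{eq:Dgamma}, the function
$\Gamma=(1-\epsilon)\kappa_j(1+\gamma)$ is $\omega$-coercive with $\pi=1$ for
small $\epsilon,\omega>0$. It satisfies \eqref{eq:sector} for small
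$\theta_*$.

(c) The zone feedback is Lipschitz from $C[0,L]$ to $L^2$, so the proof of
Lemma~\ref{lem:existence} is unchanged. Its solution solves the distributed
loop with the additional heat disturbance
$\kappa_j[\varphi(\theta)-\varphi(\theta(z_i))]$. The norm of this term is at
most $\kappa_j\gamma l\|\theta_z\|$, so $c_2N$ absorbs its contribution to
\eqref{eq:V}.
\end{proof}

\subsection{Initial thermal layer for large data}

In the rest of this section $\sd=0$ and $h=0$, and $\omega\in(0,\omega_*)$ is
fixed. The mechanical data are compatible and satisfy
$\delta(0)\le\varepsilon_m$. We call a monotone feedback \emph{concave} if
$\varphi$ is independent of $z$, odd, and concave on $[0,\infty)$. The law
\eqref{eq:tanh} with constant slope is an example. In a fixed temperature
unit, define the \emph{heat-exchange authority}
\[
 Q:=g(1)=\kappa_j\bigl(1+\varphi(1)\bigr).
\]
For a concave feedback, $g$ is subadditive on $[0,\infty)$ and
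\begin{equation}
 g(\xi)\ge g(\eta)\min\{1,\xi/\eta\}\qquad(\xi\ge0,\ \eta>0).
 \label{eq:concave}
\end{equation}
For $R>2$, consider the initial profiles
\[
 \mathcal B_R=\bigl\{U_0=(T_0,\alpha_0):\ \|U_0\|_{H^1}\le R,\quad
 T_0\ge1/R,\quad1/R\le\alpha_0\le1-1/R\bigr\}.
\]
For such data $E(0)$ need not stay bounded as $Q\to\infty$. The next lemma
shows that $E$ becomes bounded after a short time.

\begin{lemma}[Passage through the initial layer]
\label{lem:layer}
For each $R$ there are $Q_1,C>0$ and a compact set
$\mathcal R'\subset(0,\infty)\times(0,1)$ with the following property. For a
concave feedback with $Q\ge Q_1$ and for $U_0\in\mathcal B_R$, the solution
exists up to some $t_0\le1$, and
\[
 U\in\mathcal R',\quad\|U\|_{H^1}\le C\quad\text{on }[0,t_0],\qquad
 \int\theta g(\theta)\Big|_{t=t_0}\le C .
\]
\end{lemma}

\begin{proof}
Let $\mathcal R$ be a compact rectangle in $(0,\infty)\times(0,1)$ containing
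the ranges of $U_d$ and of all $U_0\in\mathcal B_R$. Let $\mathcal R'$ be a
slightly larger one. The estimates below hold while $U\in\mathcal R'$.

\emph{Step 1: an energy without $G$.}
Multiply \eqref{eq:w} by $S^\top$, and use \eqref{eq:Lambda} and
$S^\top\ii=\ii$. This gives
\begin{equation}
 U_t=Z-\sigma g(\theta)\ii,\qquad
 \sigma=\frac{1}{\rho c_p(\alpha)}\ge\sigma_0>0,\qquad
 \rho\Lambda Z=S^\top KS\,U_{zz}+O(1+|U_z|^2).
 \label{eq:U}
\end{equation}
Put $\hat\beta=\ell S^{-1}b(t,w)$, $\hat y=U_z-\hat\beta$ and
$\hat E=1+\frac12\int\Lambda\hat y\cdot\hat y$. Then $\hat y$ vanishes at both
ends, and $\hat E$ is comparable to $1+\|U_z\|^2$.

Apply \eqref{eq:chain} with $(\Lambda,\hat y,\hat\beta,U)$ in place of
$(K,y,\beta,e)$. Since $|\Lambda_t|+|\hat\beta_t|\le C(1+|Z|+|g|)$ and
$S^\top KS$ is positive definite,
\[
 \frac{d\hat E}{dt}+c\|U_{zz}\|^2\le C\bigl(1+\|U_z\|_{L^4}^4
 +\|g(\theta)\|_\infty\hat E\bigr)
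 +\int(\Lambda_{11}\hat y_1)_z\,\sigma g(\theta).
\]
The last integral has this form because $\Lambda$ is diagonal. It equals
\[
 -\int\Lambda_{11}\hat y_1\sigma_zg(\theta)
 -\int\Lambda_{11}\sigma\theta_z[g(\theta)]_z
 -\int\Lambda_{11}\sigma(T_d'-\hat\beta_1)[g(\theta)]_z .
\]
The middle term, with its sign, is nonpositive by monotonicity. The first is
at most $C\|g(\theta)\|_\infty\hat E$. So is the third, boundary terms
included, after another integration by parts. Also
$\|U_z\|_{L^4}^4\le2\|U_z\|^3\|U_{zz}\|$. Hence, for a small $c>0$, the
function $\mathcal E=\hat E+c\int_0^t\|Z\|^2dt'$ satisfies
\begin{equation}
 \frac{d}{dt}\ln\mathcal E\le
 C_2\bigl(\mathcal E^2+\|g(\theta)\|_\infty\bigr).
 \label{eq:log}
\end{equation}

\emph{Step 2: the time scale.}
Assume $Q>1$ and define $\eta\in(0,1)$ by $\eta^6g(\eta)=1$. By
\eqref{eq:concave}, $\eta^7\le1/Q$. Let $Y_0\ge1$ bound $|T_0-T_d|$ on
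$\mathcal B_R$, and solve $\dot Y=-\sigma_0g(Y)$ with $Y(0)=Y_0$. Then
$\int_0^\infty g(Y)\,dt\le Y_0/\sigma_0$.

By \eqref{eq:concave}, $Y$ reaches $\eta$ within time $Y_0\eta^6/\sigma_0$.
It then reaches $\eta^3$ within a further time
$2\eta^7\ln(1/\eta)/\sigma_0\le\eta^6/\sigma_0$. Thus
\[
 Y\le\eta^3\qquad\text{for }t\ge t_1:=(Y_0+1)\eta^6/\sigma_0 .
\]

\emph{Step 3: bounds on $[0,2t_1]$.}
Let $\hat E_0$ bound $\hat E(0)$ for all data considered, and put
$B=\hat E_0\exp\bigl(2+C_2(3Y_0+2)/\sigma_0\bigr)$. Work on the largest
initial subinterval of $[0,2t_1]$ on which $U\in\mathcal R'$ and
$\mathcal E\le B$. The functions
\[
 \operatorname{dist}(U,\mathcal R)\qquad\text{and}\qquad(|\theta|-Y)_+
\]
vanish at $t=0$. By \eqref{eq:U}, their time derivatives are at most $|Z|$
almost everywhere. Indeed, the feedback moves $T$ toward $T_d$, and
$\sigma|g(\theta)|\ge\sigma_0g(Y)$ where $|\theta|>Y$.

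Their $L^2$ norms are therefore at most $C_B\eta^3$, and their $H^1$ norms are
at most $C_B$. By \eqref{eq:agmon}, both functions are bounded by
$C_B\eta^{3/2}$, which is at most $\eta$ for large $Q$. Hence $U$ stays in the
interior of $\mathcal R'$, and $\|g(\theta)\|_\infty\le g(Y)+g(\eta)$.

The integral of $g(Y)+g(\eta)$ over $[0,2t_1]$ is at most
$(3Y_0+2)/\sigma_0$, which does not involve $B$. Take $Q$ so large that
$2t_1\le1$ and $2C_2B^2t_1\le1$. Then \eqref{eq:log} gives
$\ln\mathcal E\le\ln B-1$. By continuity and Lemma~\ref{lem:existence}, the
solution and these bounds extend to $[0,2t_1]$.

\emph{Step 4: choice of $t_0$.}
On $[t_1,2t_1]$ we have $\|\theta\|\le C\eta^3\le Ct_1^{1/2}$. Multiplying the
first component of \eqref{eq:U} by $\theta$ gives
\[
 \sigma_0\int_{t_1}^{2t_1}\!\!\int\theta g(\theta)\,dz\,dt
 \le\tfrac12\|\theta(t_1)\|^2+\int_{t_1}^{2t_1}\|Z\|\|\theta\|\,dt\le Ct_1 .
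\]
Some $t_0\in[t_1,2t_1]$ therefore has the required property.
\end{proof}

\subsection{Composition dynamics at the target temperature}

After the layer, the reactor is compared with its zero dynamics. For a
composition field $\bar\alpha$, evaluate $J$ and $r$ at $(T_d,\bar\alpha)$
and write
\[
 \mathcal F[\bar\alpha]=m\bar\alpha+J
 =m\bar\alpha-D\rho\bigl(\bar\alpha_z+\chi A_TT_d'\bigr),\qquad
 \mathcal N[\bar\alpha]=(\rho\bar\alpha)_t+\mathcal F[\bar\alpha]_z+r .
\]
The zero dynamics are
\begin{equation}
 \mathcal N[\bar\alpha]=0,\qquad\mathcal F[\bar\alpha](0,t)=F_A,\qquad
 \bar\alpha_z(L,t)=0,\qquad\bar\alpha(t_0)=\alpha(t_0).
 \label{eq:zero}
\end{equation}

\begin{lemma}[Global attraction of the zero dynamics]
\label{lem:zero}
Problem \eqref{eq:zero} has a global strong solution. Uniformly over the data
furnished by Lemma~\ref{lem:layer}, it takes values in a compact subset of
$(0,1)$, is bounded in $\mathbb E([t_0,t_*])$ for each fixed $t_*$, and
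satisfies
\[
 \int_t^{t+1}\|\bar\alpha-\alpha_d\|_{H^1}^2\,dt'\longrightarrow0
 \qquad(t\to\infty).
\]
\end{lemma}

\begin{proof}
Local existence follows as in Lemma~\ref{lem:existence}.

\emph{Comparison.}
Let $\alpha^1,\alpha^2\in\mathbb E$ have values in $(0,1)$ and zero derivative
at $L$. Put $u=\alpha^1-\alpha^2$ and $k_*=\min k_\Sigma$. The flux difference
is $-D\rho u_z+O(|u|)$, and it equals $mu$ at $L$. The reaction difference is
$\rho k_\Sigma u$. Multiply $\mathcal N[\alpha^1]-\mathcal N[\alpha^2]$ by
$\min\{1,u_+/\epsilon\}$ and integrate by parts. The diffusion and outlet
terms are nonnegative. The remaining interior flux term is bounded by
$C\int_{\{0<u<\epsilon\}}|u_z|$, which tends to zero with $\epsilon$. Thus
\begin{equation}
 \frac{d}{dt}\int\rho u_++k_*\int\rho u_+
 \le\int\bigl(\mathcal N[\alpha^1]-\mathcal N[\alpha^2]\bigr)_+
 +\bigl(\mathcal F[\alpha^1]-\mathcal F[\alpha^2]\bigr)_+(0).
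 \label{eq:L1}
\end{equation}

\emph{Barriers.}
Take a smooth $\psi$ with $\psi'(0)=4v_dR_sT_d(0)/D$ and $\psi'(L)=0$. Define
$\alpha^\pm(z)$ by $A(T_d,\alpha^\pm)=\pm(\lambda-\psi)$, so that
$J=\pm M\psi'$. As $\lambda\to\infty$, $\alpha^-\to0$ and $\alpha^+\to1$ in
$C^1[0,L]$. Consequently
\[
 \mathcal N[\alpha^-]\to-\rho k_b(T_d)<0,\qquad
 \mathcal N[\alpha^+]\to\rho k_f(T_d)>0,
\]
uniformly in $(z,t)$. At the inlet,
$M\psi'=4\rho v_d\alpha^\pm(1-\alpha^\pm)\ge
m_d\min\{\alpha^\pm,1-\alpha^\pm\}$. For large $\lambda$ this gives
\[
 \mathcal F[\alpha^-](0)\le0\le F_A\le m_d\le\mathcal F[\alpha^+](0).
\]
Fix $\lambda$, depending on $R$, so large that also
$\alpha^-\le\alpha(t_0)\le\alpha^+$. By \eqref{eq:L1},
$\alpha^-\le\bar\alpha\le\alpha^+$ as long as $\bar\alpha$ exists.

\emph{Global bounds.}
On this range, \eqref{eq:zero} reads
$\bar\alpha_t=D\bar\alpha_{zz}+O(1+|\bar\alpha_z|)$ with
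$\bar\alpha_z(0)=\bar b(t,\bar\alpha(0))$, where $\bar b$ is bounded in $C^1$.
Identity \eqref{eq:chain} for
$\bar y=\bar\alpha_z-\ell\bar b(t,\bar\alpha)$, with $K$ replaced by $1$,
yields
\[
 \frac{d}{dt}\|\bar y\|^2+D\|\bar\alpha_{zz}\|^2\le C(1+\|\bar y\|^2).
\]
This proves global existence and the bounds in $\mathbb E$.

\emph{Convergence.}
Both $\mathcal N[\alpha_d]$ and $\mathcal F[\alpha_d](0)-F_A$ are $O(\delta)$,
and $\delta\le Ce^{-\omega t}$. Apply \eqref{eq:L1} to $\bar\alpha$ and
$\alpha_d$ in both orders. Then $u=\bar\alpha-\alpha_d$ satisfies
$\|u\|^2\le\|u\|_{L^1}\to0$, uniformly in the data. Testing the equation for
$u$ with $u$ gives
\[
 \frac{d}{dt}\int\rho u^2+c\|u_z\|^2\le C(\|u\|^2+\delta^2).
\]
Integration over $[t,t+1]$ completes the proof.
\end{proof}

\subsection{Semiglobal stability in temperature and composition}

\begin{theorem}[Large thermochemical data]
\label{thm:semiglobal}
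Fix a target and $0<\omega<\omega_*$, and let $\sd=0$ and $h=0$. For every
$R>2$ there are $Q_R,C_R>0$ with the following property. Let the feedback be
concave with $\kappa_j(1+\varphi(1))\ge Q_R$. Let the data be compatible, with
$U_0\in\mathcal B_R$ and $\delta(0)\le\varepsilon_m$. Then
\eqref{eq:mech}--\eqref{eq:bc} has a unique global strong solution, and
\begin{equation}
 \boxed{\|e(t)\|_{H^1}+\delta(t)\le C_Re^{-\omega t}\min\{1,X(0)\},
 \qquad t\ge0 .}
 \label{eq:semiglobal}
\end{equation}
The mechanical radius $\varepsilon_m$ is that of Proposition~\ref{prop:mech}
and does not depend on $R$.
\end{theorem}

\begin{proof}
\emph{Step 1: constants chosen before $Q$.}
Let $\varepsilon\le1$ be given by Theorem~\ref{thm:local} for
$\Gamma=\Gamma_\omega$ and $\theta_*=1$. By \eqref{eq:concave}, condition
\eqref{eq:sector} holds when $Q\ge\Gamma_\omega$. Take $t_0$ and $\bar\alpha$
from Lemmas~\ref{lem:layer} and~\ref{lem:zero}, and put
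$\bar w=(T_d,A(T_d,\bar\alpha))$. Choose $t_*\ge2$, independent of the data
and the feedback, such that
\begin{equation}
 \int_{t_*-1}^{t_*}\bigl(2\|\bar w-w_d\|_{H^1}^2+\delta^2\bigr)dt
 \le\varepsilon^2/2 .
 \label{eq:tstar}
\end{equation}
Let $\mathcal K\subset\mathcal O$ be compact and convex and contain a fixed
neighborhood of the ranges of $w_d$, of all $w(t_0)$ and of all $\bar w$. Set
\[
 x=w-\bar w,\qquad\mathcal D=\|x\|_{H^1}^2+\int\theta g(\theta).
\]
The first component of $x$ is $\theta$. While $w\in\mathcal K$ and
$t_0\le t\le t_*$, relations \eqref{eq:concave} and \eqref{eq:Eequiv} give
\begin{equation}
 \|\theta\|^2\le\frac CQ\int\theta g(\theta),\qquad
 E\le E_*+C\mathcal D .
 \label{eq:two}
\end{equation}
The constant $E_*$ is independent of $Q$. By Lemma~\ref{lem:layer}, we may
enlarge it so that $E(t_0)\le E_*$. That lemma also gives
$\|x(t_0)\|^2\le C\|\theta(t_0)\|^2\le C/Q$.

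Let $I$ be the largest interval starting at $t_0$ and contained in $[t_0,t_*]$
on which the solution exists, $w\in\mathcal K$ and $E\le E_*+2$. By
Proposition~\ref{prop:E},
\begin{equation}
 N\le C,\qquad\dot E\le C\quad\text{on }I,\qquad
 \int_I\|w_t\|^2dt\le C .
 \label{eq:onI}
\end{equation}

\emph{Step 2: comparison with the zero dynamics.}
The function $\bar w$ satisfies the outlet condition in \eqref{eq:w}. It also
satisfies the second components of the equation and of the inlet condition.
Thus
\[
 \rho P(\bar w)\bar w_t-K(\bar w)\bar w_{zz}
 =F(\bar w,\bar w_z)+\varrho\,\ii,\qquad
 \bar w_z(0)=b(t,\bar w(0))+\varrho_0\,\ii .
\]
By Lemma~\ref{lem:zero}, $\varrho$ is bounded in $L^2(t_0,t_*;L^2)$ and
$\varrho_0$ is bounded. Subtraction from \eqref{eq:w} gives
\begin{gather*}
 \rho P(w)x_t-K(w)x_{zz}+\frac gT\,\ii=-\varrho\,\ii+f_*,\\
 |f_*|\le C\bigl(1+|\bar w_t|+|\bar w_{zz}|+|\bar w_z|^2\bigr)|x|
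 +C\bigl(1+|w_z|+|\bar w_z|\bigr)|x_z| .
\end{gather*}
Test this equation with $x$. Because $K$ is diagonal, the inlet term is at
most $C|x(0)|^2+C|\theta(0)|$. The function
\[
 \phi=1+\|w_t\|+\|\bar w_t\|+\|\bar w_{zz}\|+\|\bar w_z\|_{L^4}^2
\]
is bounded in $L^2(I)$. Using $N\le C$, we obtain
\begin{align*}
 \frac{d}{dt}\int\rho P(w)x\cdot x+c\mathcal D
 \le{}&C\bigl(\phi\|x\|+\|x_z\|+\|x\|_\infty\bigr)\|x\|_\infty\\
 &+C\|\varrho\|\|\theta\|+C|\theta(0)| .
\end{align*}
By \eqref{eq:agmon} and \eqref{eq:two},
\[
 \|x\|_\infty^2\le C\|x\|\mathcal D^{1/2},\qquad
 \|\theta\|\le CQ^{-1/2}\mathcal D^{1/2},\qquad
 |\theta(0)|\le CQ^{-1/4}\mathcal D^{1/2}.
\]
By Young's inequality, the right-hand side of the differential inequality is
at most
\[
 \tfrac c2\mathcal D+C\phi^2\|x\|^2+CQ^{-1/2}(1+\|\varrho\|^2).
\]
Gronwall's lemma now gives
\begin{equation}
 \sup_I\|x\|^2+\int_I\mathcal D\,dt\le CQ^{-1/2}.
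 \label{eq:close}
\end{equation}

\emph{Step 3: continuation to $t_*$.}
By \eqref{eq:agmon} and \eqref{eq:close}, $\|x\|_\infty\le CQ^{-1/8}$ on $I$.
For large $Q$, the solution therefore stays in the interior of $\mathcal K$.
By \eqref{eq:two} and \eqref{eq:close}, the set of times in $I$ at which
$E>E_*+1$ has measure at most $CQ^{-1/2}$. Since $E(t_0)\le E_*$ and
$\dot E\le C$ by \eqref{eq:onI}, it follows that
\[
 E\le E_*+1+CQ^{-1/2}\le E_*+\tfrac32\qquad\text{on }I
\]
for large $Q$. Continuity and Lemma~\ref{lem:existence} give $I=[t_0,t_*]$.

\emph{Step 4: entry into the local neighborhood.}
We have $X^2\le2\|\bar w-w_d\|_{H^1}^2+\delta^2+2\mathcal D$. For large $Q$,
\eqref{eq:tstar} and \eqref{eq:close} provide a time in $[t_*-1,t_*]$ at which
$X\le\varepsilon$. Theorem~\ref{thm:local} applies from that time on, with
constants independent of the feedback. Before that time $N\le C$. The solution
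is thus global, and $\|e(t)\|_{H^1}+\delta(t)\le Ce^{-\omega t}$. This proves
\eqref{eq:semiglobal} if $X(0)>\varepsilon$. If $X(0)\le\varepsilon$, apply
Theorem~\ref{thm:local} from $t=0$.
\end{proof}

The condition $Q\ge Q_R$ restricts the equipment as well as the gain. For
\eqref{eq:tanh}, all large constant slopes meet it if
$\kappa_j(1+\Delta T_j)>Q_R$. Since positivity of $T_j$ limits $\Delta T_j$, a
large $R$ may require a large $\kappa_j$. The same target is then held by
$T_{j,d}=T_d+q_{j,d}/\kappa_j$. If $\kappa_j\ge Q_R$, the theorem also covers
the fixed jacket $\varphi=0$. We do not claim global attraction for a fixed
jacket capacity.

%===========================================================
\section{Sharpness of the Rates and Role of the Weight}
\label{sec:sharp}
%===========================================================

\subsection{The two limiting rates}

\begin{proposition}[Limits on the decay rate]
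\leavevmode
\begin{enumerate}
\item[(a)] Let $\sd=0$, and let the mechanical data be compatible with
$\delta(0)$ positive and sufficiently small. For every jacket input,
$\limsup_{t\to\infty}e^{\omega_mt}\delta(t)>0$.
\item[(b)] For constant $\Gamma$, consider
$\rho_dP_de_t+\mathcal Le+(\Gamma\theta/T_d)\ii=0$ with the linearized
boundary conditions. This system has an eigenvalue that tends to $-\omega_c$
as $\Gamma\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The jacket does not enter the mechanical problem. Follow the reflected
characteristic issuing from a point where one Riemann invariant is nonzero.
Let $t_n$ be its successive inlet times, and put $I_n=I_+(0,t_n)$. For a fixed
$\omega\in(0,\omega_m)$, Proposition~\ref{prop:mech} gives
\[
 |I_{n+1}|=\kappa_b\bigl(1+O(\delta(0)e^{-\omega t_n})\bigr)|I_n|,\qquad
 t_{n+1}-t_n=\tau_d+O(\delta(0)e^{-\omega t_n}).
\]
The errors are small and summable, and $\kappa_be^{\omega_m\tau_d}=1$. Hence
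$e^{\omega_mt_n}|I_n|$ has a positive limit.

(b) Use the weight \eqref{eq:weight} and fix $\omega\in(0,\omega_c)$. For
$\Gamma\ge\Gamma_\omega$, the Lax--Milgram lemma defines a compact operator
$\mathcal S_\Gamma:f\mapsto e$ on $L^2$ by
\[
 \fa_\pi(e,\tilde e)+\int\frac{\pi\Gamma}{T_d}\theta\tilde\theta
 =\langle f,\tilde e\rangle_\pi\qquad(\tilde e\in H^1).
\]
By \eqref{eq:coercive},
$\|e\|_{H^1}^2+(\Gamma-\Gamma_\omega)\|\theta\|^2\le C\|f\|^2$.

Let $\Gamma_n\to\infty$ and $f_n\rightharpoonup f$. Every weak $H^1$ limit
point of $\mathcal S_{\Gamma_n}f_n$ has the form $(0,a)$, with
$\fq(a,\tilde a)=\langle f,(0,\tilde a)\rangle_\pi$ for all $\tilde a$. This
equation defines a compact operator $\mathcal S_\infty f=(0,a)$, and
$\mathcal S_{\Gamma_n}f_n\to\mathcal S_\infty f$ in $L^2$. Since the sequences
were arbitrary, $\mathcal S_\Gamma\to\mathcal S_\infty$ in operator norm.

By Proposition~\ref{prop:q}, $1/\omega_c$ is an eigenvalue of
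$\mathcal S_\infty$. Isolated eigenvalues of finite multiplicity are
continuous under norm convergence \citep[Ch.~IV, \S3.5]{kato}. The eigenvalues
of the closed loop are the negative reciprocals of those of
$\mathcal S_\Gamma$, which proves (b).
\end{proof}

Part (b) concerns the high-gain limit and does not exclude a faster
thermochemical response at some finite gain. For the mechanical energy,
Proposition~\ref{prop:mech} gives every exponent below $2\omega_m$. The
exponent obtained for the linearized system in \citet{zhouA} is below
$\omega_m$.

\subsection{Targets at which unweighted coercivity fails}

\begin{proposition}[Failure of the unweighted condition]
Let $A^0\equiv0$ and $F_A=F_B$. Let $T_d$ be smooth and positive, with
$T_d'(L)=0$ and $v_dT_d'>4k_f(T_d)T_d$ at some point. Then $T_d$ and
$\alpha_d\equiv\frac12$ form a target for suitable $F_H$ and $T_{j,d}$. For
all sufficiently small $D$, Assumption~1 of \citet{zhouA} fails at this target
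for every $\gamma$ and every $\kappa_j$.
\end{proposition}

\begin{proof}
Here $A_d=J_d=r_d=0$, so the species equation and its boundary conditions hold
for every $D$. The entropy balance holds with $q_{j,d}=m_dc_pT_d'-kT_d''$.
This fixes $T_{j,d}=T_d+q_{j,d}/\kappa_j$, which is positive for large
$\kappa_j$, and \eqref{eq:bc} fixes $F_H$.

Since $k_\Sigma=2k_f(T_d)$ and $\chi_d=1/(4R_sT_d)$, the formula for $j$ in
the proof of Proposition~\ref{prop:q} gives, for $e=(0,a)$ with
$a\in C_c^\infty(0,L)$,
\[
 \mathfrak D_\gamma=\fa_1(e,e)=\rho_d\int\chi_d
 \left[Da'^2+\Bigl(2k_f(T_d)-\frac{v_dT_d'}{2T_d}\Bigr)a^2\right].
\]
Take $a\ne0$ supported where the coefficient of $a^2$ is negative. This
perturbation satisfies the linearized boundary conditions. For small $D$ the
integral is negative, and it contains neither $\gamma$ nor $\kappa_j$.
\end{proof}

The example describes the heating of a racemic mixture.
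Theorems~\ref{thm:local} and~\ref{thm:semiglobal} apply to it for every $D>0$.

%===========================================================
\section{Conclusion}
%===========================================================

Every $C^2$ stationary profile of this reactor with positive subsonic flow is
locally exponentially stabilized by bounded monotone jacket feedback of
sufficient slope. Coercivity, global existence, uniqueness and confinement to
a neighborhood of the target are all proved. The result tolerates small
boundary and heat disturbances and can be realized with finitely many zones.

In the absence of disturbances, a concave feedback with enough heat-exchange
authority attracts any prescribed set $\mathcal B_R$ of temperature and
composition profiles. The thresholds $\Gamma_\omega$ and $Q_R$ are sufficient
and have not been optimized. The mechanical error is small in both theorems.
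Large mechanical data may form shocks and would call for a theory of weak
solutions.

\end{document}
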